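# Certifying a Stabilizing Controller from a Single Trajectory: A Sharp Cube Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The eXploration algorithm of Treven, Curi, Mutný and Krause probes an unknown linear system until a semi-definite program (SDP) certifies a controller for a credibility ellipsoid. The SDP is only a sufficient test. We ask how long it can remain infeasible after a controller for the whole ellipsoid exists. For arbitrary ellipsoids the conservatism of the test is unbounded, but we show that it is bounded for ellipsoids generated by one trajectory started at rest. If a linear time-invariant controller of any order first stabilizes the ellipsoid after $T$ steps, then with high probability the SDP is feasible within $\widetilde O(T^3)$ steps. The bound is polynomial in the dimension and contains no constant of the true system. A two-dimensional example shows that the exponent three is optimal. We also find the exact worst-case conservatism when the controller has a stability margin.

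## 1 Introduction

An unstable system that cannot be reset has to be identified while it runs, and every extra step is expensive. Treven et al. (2020) therefore stop as soon as a robust synthesis succeeds on the current credibility ellipsoid. They derive two SDPs for this synthesis and prove that both become feasible at the same moment.

That moment need not be the first at which the synthesis problem has a solution. Both programs look for a common quadratic Lyapunov function, whereas the algorithm only needs a common controller. This leads to our question:

> *How much longer does the SDP keep the system in open loop than an exact solver would?*

One might expect that no bound exists. Quadratic certificates also protect against complex perturbations, and real and complex stability radii can differ by any factor. However, the ellipsoid of a trajectory is not arbitrary, because each observed state is also the next regressor. This shift structure is enough to bound the gap.

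**Contributions.** We assign to an ellipsoid a *horizon* $H$, which for a trajectory is essentially its length. We prove that a stabilizable ellipsoid passes the SDP once it is shrunk by a factor $O(H)$, in every dimension (Theorem 1). If all poles can be placed in a disc of radius $\varrho<1$, the sharp factor is $2\varrho/(1-\varrho^2)$ (Theorem 2). We deduce that the SDP stops within the cube of the exact stopping time (Theorem 4), and we show that the cube is attained (Theorem 6).

### 1.1 Related Work

**System Identification.** Lower bounds on the Gram matrix of a trajectory are known for non-explosive systems (Simchowitz et al., 2018) and for regular ones (Sarkar and Rakhlin, 2019). We need to compare two Gram matrices in every direction, uniformly in the system. For this we borrow the reproducing filter of Ostrovskii (2024, Proposition 2.1), which was designed for denoising.

**Controller Synthesis.** The SDPs of Treven et al. build on Dean et al. (2020) and Umenberger et al. (2019). The matrix S-lemma of van Waarde et al. (2022) shows that such programs are exact *for quadratic stabilization*. This property is an $\mathcal H_\infty$ condition (Khargonekar et al., 1990), while real perturbations are governed by the real stability radius (Qiu et al., 1995; Hinrichsen and Pritchard, 2005). Zeng et al. (2026) show that dynamic controllers can stabilize families that static ones cannot, and they note that common Lyapunov programs miss this advantage.

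Existing sample bounds are stated through norms of the true system (Treven et al., 2020, Theorem 2) or its controllability structure (Tsiamis et al., 2022). We know of no earlier bound in terms of what exact synthesis achieves on the same data. Our treatment of a real gain by conformal mapping goes back to Tannenbaum (1980).

## 2 Problem Statement and Background

Consider
$$x_{t+1}=\theta_*y_t+w_{t+1},\qquad y_t=\begin{pmatrix}x_t\\u_t\end{pmatrix},\qquad x_0=0,\tag{1}$$
where $\theta_*=(A_*\ B_*)\in\mathbb R^{n\times d}$, $d>n$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. Other noise levels reduce to this one by rescaling. Vanilla eXploration plays i.i.d. inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$. Under the prior, the entries of $\theta_*$ are i.i.d. $\mathcal N(0,1/\lambda)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence. Transposes do not conjugate. The letter $C$ denotes absolute constants.

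For $D\succ0$ let
$$\mathcal E(\theta_0,D)=\{\theta\in\mathbb R^{n\times d}:\|(\theta-\theta_0)D^{1/2}\|\le1\}.$$
Let $V_T=\lambda I+\sum_{t<T}y_ty_t^\top$, and let $\hat\theta_T$ be the regularized least squares estimate. Let $c_\delta$ be the $(1-\delta)$-quantile of $\chi^2_{nd}$. The credibility region is $\Theta_T=\mathcal E(\hat\theta_T,V_T/c_\delta)$. Given the data up to time $T$,
$$\|(\theta_*-\hat\theta_T)V_T^{1/2}\|_F^2\sim\chi^2_{nd}\tag{2}$$
(Treven et al., 2020, Appendix A).

We call an ellipsoid

- **stabilizable** if one real linear time-invariant state feedback controller, of any finite order, internally stabilizes all its members;
- **certifiable** if there are $K$ and $X\succ0$ with $X\succ(A+BK)X(A+BK)^\top$ for all its members $(A\ B)$.

Both properties pass to subsets. Certifiability is equivalent to feasibility of either SDP (Treven et al., 2020, Section 3.2, Theorem 1 and Appendix C). We compare
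$$\tau_{\rm ex}=\min\{T\ge1:\Theta_T\text{ is stabilizable}\},\qquad \tau_{\rm sdp}=\min\{T\ge1:\Theta_T\text{ is certifiable}\}.$$
Clearly $\tau_{\rm ex}\le\tau_{\rm sdp}$, and $\tau_{\rm sdp}$ is the running time of eXploration.

## 3 From Stabilizable to Certifiable Ellipsoids

The results of this section are deterministic.

### 3.1 Ellipsoids with a Horizon

For an ellipsoid $\mathcal E(\theta_0,D)$ and a finitely supported sequence $(v_t)_{t\ge0}$ in $\mathbb R^n$, put
$$E=(I\ \ 0)D^{1/2},\qquad F=\theta_0D^{1/2},\qquad \psi_t=E^\top v_t-F^\top v_{t+1}.$$
Let $H\ge1$ be an integer. We say the ellipsoid has **horizon** $H$ if every such sequence satisfies
$$\sum_{t\ge H}|E^\top v_t|^2\le H^2\big(\|\psi\|^2+\|v\|^2\big).\tag{3}$$

**Theorem 1.** *If $\mathcal E(\theta_0,D)$ is stabilizable and has horizon $H$, then $\mathcal E(\theta_0,CH^2D)$ is certifiable.*

**Proof Sketch:** A robust controller can fail the SDP only through a large resonance. Damping its impulse response at rate $\eta$ reduces the gain to $O(1/\eta)$. The price is an error in the dynamics equal to $\eta$ times the state response. Real robustness forces a large response to be nearly a complex multiple of a real vector. It therefore almost satisfies the dynamics at two conjugate frequencies at once. Together with (3), this lets us absorb the error when $\eta H$ is small. The full proof is in Appendix A.

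### 3.2 Ellipsoids with a Stability Margin

A margin can replace the horizon, and in that case we obtain the exact constant.

**Theorem 2.** *Let $0<\varrho<1$. Suppose one linear time-invariant controller places all closed-loop poles of all members of $\mathcal E(\theta_0,D)$ in $|z|\le\varrho$. Then $\mathcal E(\theta_0,\gamma^2D)$ is certifiable for every*
$$\gamma>\frac{2\varrho}{1-\varrho^2}.$$
*This threshold cannot be lowered, even for static controllers and $n=2$.*

In particular, if $\varrho<\sqrt2-1$ then the original ellipsoid is certifiable. Letting $\varrho\to1$ shows that Theorem 1 fails without a condition such as (3). The proof is in Appendix B.

### 3.3 Example: The Ellipsoid of a Trajectory

Let $\Lambda_T=\max_{s<T}\sup_{|\omega|=1}\big|\sum_{j=1}^sw_j\omega^j\big|$.

**Lemma 3.** *Take any system, inputs and disturbances in (1), and any $\mu>0$. Then $\mathcal E(\theta_*,\mu V_T)$ has horizon $H$ whenever*
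$$H^2\ge2T^2+\mu(\lambda+2T\Lambda_T^2).$$

No norm of $\theta_*$ or of the states appears, even if the trajectory explodes. The proof, in Appendix C, relies on $x_0=0$.

## 4 Stopping Time of eXploration

Put $\ell_T=c_\delta+\lambda(1+\sigma_u^{-2})+\log T$, and recall that $c_\delta=O(nd+\log(1/\delta))$.

**Theorem 4.** *Let $\delta\le1/2$, draw $\theta_*$ from the prior and run Vanilla eXploration. With probability at least $1-6\delta$,*
$$\tau_{\rm sdp}\le C\,n\,\ell_{\tau_{\rm ex}}^{5}\;\tau_{\rm ex}^3 .$$
*For fixed $\varrho\in(0,1)$, let $\tau_\varrho$ be the first $T\ge1$ at which $\Theta_T$ satisfies the hypothesis of Theorem 2. With probability at least $1-6\delta$,*
$$\tau_{\rm sdp}\le C\,n\,\ell_{\tau_\varrho}^3\,(1-\varrho)^{-2}\,\tau_\varrho .$$

The remaining ingredient is that information grows at least linearly in every direction, for every system.

**Lemma 5.** *Fix any $\theta_*$, any $T,\kappa\ge1$ and $\delta\le1/2$. Let $\beta=1+\|\theta_*\|+\sigma_u^{-1}$. Under Vanilla probing, with probability at least $1-\delta$,*
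$$V_N\succeq\kappa V_T\quad\text{for all }N\ge Cn\kappa T\big(d+\log(1/\delta)+\lambda\beta^2\big).$$

**Proof Sketch of Theorem 4:** At $T=\tau_{\rm ex}$, the region contains an ellipsoid centered at $\theta_*$. This ellipsoid is stabilizable and has horizon $\widetilde O(T)$. By Theorem 1 it suffices to multiply the Gram matrix by $\widetilde O(T^2)$. By Lemma 5 this takes $\widetilde O(T^3)$ steps. Appendix D gives the details.

## 5 A System on Which the Cube Is Attained

For $T\ge1$ and $b>0$ let $\theta_\circ=(A_\circ\ B_\circ)$ with
$$A_\circ=\begin{pmatrix}0&-T^{-2}\\T^2&0\end{pmatrix},\qquad B_\circ=\begin{pmatrix}0\\bT^2\end{pmatrix}.\tag{4}$$
In the coordinates $p=x^{(1)}$, $q=T^{-2}x^{(2)}$, this is a weakly actuated quarter turn:
$$p_{t+1}=-q_t+w^{(1)}_{t+1},\qquad q_{t+1}=p_t+bu_t+T^{-2}w^{(2)}_{t+1}.$$

Let $\theta_\pm$ be obtained by changing the first entry of $B_\circ$ to $\pm b$. **No set containing both $\theta_+$ and $\theta_-$ is certifiable.** To see this, work in the new coordinates and take $v_\pm=(1,\mp1)^\top$. Then $v_\pm^\top B_\pm=0$ and $A^\top v_\pm=\mp v_\mp$. A certificate would give both $v_+^\top Xv_+>v_-^\top Xv_-$ and the reverse inequality.

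The SDP therefore needs about $b^{-2}$ steps. A controller, however, only needs to add damping of order $1/T$, and it can afford a gain of order $\sqrt T$. So $T\approx b^{-2/3}$ steps suffice for the exact rule.

**Theorem 6.** *There is an absolute constant $a$ such that the following holds for all large integers $T$. Let $n=2$, $d=3$, $\sigma_u=1$, $\lambda=T^{-4}$ and $\delta=T^{-a}$. The event*
$$\tau_{\rm ex}\le T\quad\text{and}\quad\tau_{\rm sdp}\ge\frac{T^3}{C\log T}$$
*has probability at least $1/2$ for a system of the form (4). Under the prior it has probability at least $\sqrt\delta$.*

Here $\ell_T=O(\log T)$ and $\sqrt\delta\gg6\delta$, so the exponent three in Theorem 4 cannot be lowered. The choice $\lambda\asymp\|\theta_\circ\|_F^{-2}$ is the one that Treven et al. recommend. The proof is in Appendix E.

## 6 Discussion and Conclusions

On a single trajectory, convexity has a polynomial price. The SDP is at worst cubically slower than exact synthesis, even when the exact solver may use controllers of any order. With a fixed stability margin the relation is linear, up to dimension and logarithmic factors.

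The prior is used only to bound $\lambda\|\theta_*\|^2$ and to place $\theta_*$ in two credibility regions. Gaussian probing is used only in Lemma 5. We do not claim that the powers of $n$ and $\ell$ are optimal. We also do not compare with rules that stabilize most of the posterior mass rather than the whole ellipsoid.

## Appendix A. Proof of Theorem 1

### A.1 A Dual Criterion

The next lemma is a state-space form of the Toeplitz corona theorem (Arveson, 1975). We prove it with a storage function, in the manner of Willems (1971).

**Lemma 7.** *If $\|v\|\le\gamma_0\|\psi\|$ for all finitely supported $(v_t)_{t\ge0}$, then $\mathcal E(\theta_0,\gamma^2D)$ is certifiable for every $\gamma>\gamma_0$.*

*Proof.* The quadratic form $\gamma_0^2\|\psi\|^2-\sum_{t\ge1}|v_t|^2$ is at least $|v_0|^2$. Its infimum over sequences with given $v_0$ is therefore a quadratic form $v_0^\top Xv_0$ with $X\succeq I$. Define $W\succeq0$ on $\mathbb R^d$ by
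$$g^\top Wg=\min_{v'\in\mathbb R^n}\ \gamma_0^2|D^{1/2}(g-\theta_0^\top v')|^2+v'^\top(X-I)v'.$$
Splitting off the first step in the definition of $X$ gives $W_{xx}=X$. Set $K=W_{ux}X^{-1}$. The Schur complement lemma gives $W\succeq\binom IKX\binom IK^\top$.

Let $\theta=(A\ B)\in\mathcal E(\theta_0,\gamma^2D)$ and $v'\ne0$. Taking $g=\theta^\top v'$ yields
$$v'^\top(A+BK)X(A+BK)^\top v'\le(\gamma_0/\gamma)^2|v'|^2+v'^\top(X-I)v'<v'^\top Xv'.\qquad\blacksquare$$

### A.2 The Closed Loop

Fix a controller that stabilizes $\mathcal E(\theta_0,D)$. Its closed-loop matrix is $\mathcal A+J(\theta-\theta_0)L$. Here $\mathcal A$ is the closed-loop matrix at $\theta_0$, $J=\binom I0$ embeds the system state, and $L$ maps the joint state to $(x,u)$. Put
$$M(z)=D^{-1/2}L(zI-\mathcal A)^{-1}J,\qquad P(z)=zE-F.$$
The function $M$ has real coefficients, is holomorphic on $|z|\ge1$ and vanishes at infinity. For $|z|\ge1$,
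$$P(z)M(z)=I,\qquad \det(I-\Delta M(z))\ne0\ \text{ for all real }\Delta\text{ with }\|\Delta\|\le1.\tag{5}$$
The first identity is the state equation. The determinant is the ratio of the closed-loop characteristic polynomials at $\theta_0+\Delta D^{-1/2}$ and at $\theta_0$.

**Lemma 8.** *Let $0<\eta\le1$, $|\omega|=1$, $z=(1+\eta)\omega$ and $\kappa=|z-\bar\omega|\in[\eta,3]$.*

1. *If $a,b$ are real vectors and $a^\top M(z)b$ is real, then $|a^\top M(z)b|\le|a||b|$.*
2. *$\|M(z)\|\le2\kappa/\eta\le6/\eta$.*

*Proof.* Let $a,b$ be real unit vectors and $f=a^\top Mb$. Apply (5) to the multiples of $ba^\top$. This shows that $f$ omits $(-\infty,-1]\cup[1,\infty)$, which proves the first claim.

Consequently $g=e^{i\arcsin f}$ is holomorphic with positive real part, and $|g|=1$ on the real axis. Use the coordinate $s=(z+1)/(z-1)$, in which $g$ maps the right half-plane to itself. The hyperbolic metric $|dg|/\operatorname{Re}g$ dominates $|d\log|g||$. By the Schwarz–Pick lemma, $|\log|g(s)||$ is at most the hyperbolic distance from $s$ to $|s|$. The hyperbolic cosine of that distance is $|s|/\operatorname{Re}s$. Hence
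$$|f(z)|\le\cosh\log|g|\le\frac{|s|}{\operatorname{Re}s}=\frac{|z^2-1|}{|z|^2-1}\le\frac{\kappa+(1+\eta)\eta}{(2+\eta)\eta}\le\frac\kappa\eta.$$
Finally, $\|M\|\le\|\operatorname{Re}M\|+\|\operatorname{Im}M\|\le2\kappa/\eta$. $\blacksquare$

### A.3 The Damping Error at One Frequency

From now on $\epsilon=10^{-3}$, $\eta=\epsilon^2/H$ and $r=1+\eta$.

**Lemma 9.** *For all $v\in\mathbb C^n$ and $|\omega|=1$,*
$$\eta\,|v^\top EM(r\omega)|\le6\big(|P(\omega)^\top v|+\epsilon|v|\big).$$

*Proof.* Write $\xi=E^\top v$, $\phi=P(\omega)^\top v$, $z=r\omega$ and $\kappa=|z-\bar\omega|$. Inequality (3) extends to complex sequences by separating real and imaginary parts. Apply it to $v_t=\omega^{-t}v\,1_{t\le N}$, divide by $N$ and let $N\to\infty$. This gives
$$|\xi|\le H(|\phi|+|v|).\tag{6}$$

Fix a real unit vector $b$ and put $m=M(z)b$. A complex row vector has norm at most $\sqrt2$ times its largest modulus on real unit vectors. So it suffices to prove $\eta|\xi^\top m|\le4(|\phi|+\epsilon|v|)$.

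Suppose first that $\kappa\le\epsilon/H$. Lemma 8 and (6) give
$$\eta|\xi^\top m|\le2\kappa|\xi|\le2\epsilon(|\phi|+|v|).$$

Now suppose that $\kappa>\epsilon/H$. For real $\alpha$, the vector $a_\alpha=e^{i\alpha}\xi+e^{-i\alpha}\bar\xi$ is real and has norm at most $2|\xi|$. Since $a_{\alpha+\pi}=-a_\alpha$, the number $a_\alpha^\top m$ is real for some $\alpha$. The first part of Lemma 8 then gives
$$|\xi^\top m|\le|\bar\xi^\top m|+2|\xi|.$$
Multiplying $P(z)m=b$ by $\bar v^\top$ gives $(z-\bar\omega)\bar\xi^\top m=\bar v^\top b-\bar\phi^\top m$. By the second part of Lemma 8, $|\bar\xi^\top m|\le|v|/\kappa+2|\phi|/\eta$. Using $\eta/\kappa\le\epsilon$ and (6), we obtain
$$\eta|\xi^\top m|\le\epsilon|v|+2|\phi|+2\epsilon^2(|\phi|+|v|)\le4(|\phi|+\epsilon|v|).\qquad\blacksquare$$

### A.4 Conclusion

Let $(v_t)_{t\ge0}$ be real and finitely supported. Expand $M(rz)=\sum_{j\ge1}G_jz^{-j}$. Set $m_t=\sum_{s=0}^tG_{t-s+1}v_s$ and $m_{-1}=0$. By (5) and Lemma 8,
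$$rEm_t-Fm_{t-1}=v_t,\qquad\|m\|\le6\|v\|/\eta.$$

We switch the damping on only after time $H$, using the weights
$$\chi_t=\min\{1,\eta(t-H)_+\},\qquad\nu_t=\eta\sum_{j\ge0}r^{-j-1}\chi_{t+j}.$$
They satisfy $r\nu_t-\nu_{t+1}=\eta\chi_t$ and $1\ge\nu_t\ge r^{-H-\lceil1/\eta\rceil}\ge e^{-3}$. Put $\tilde v_t=\chi_tv_t$. Summation by parts gives
$$e^{-3}\|v\|^2\le\sum_t\nu_tv_t^\top(rEm_t-Fm_{t-1})=\sum_t\nu_{t+1}\psi_t^\top m_t+\eta\sum_t\tilde v_t^\top Em_t.\tag{7}$$
The first sum on the right is at most $6\|\psi\|\|v\|/\eta$.

For the second sum, define
$$\tilde\psi_t=E^\top\tilde v_t-F^\top\tilde v_{t+1}=\chi_{t+1}\psi_t-(\chi_{t+1}-\chi_t)E^\top v_t.$$
The increments of $\chi$ vanish for $t<H$ and are at most $\eta$. So (3) gives $\|\tilde\psi\|\le2\|\psi\|+\epsilon\|v\|$.

Let $p(\omega)=\sum_t\tilde v_t\omega^t$. Since $\tilde v_0=0$, we have $P(\omega)^\top p(\omega)=\sum_{t\ge0}\tilde\psi_t\omega^{t+1}$. Also $\sum_tm_t\omega^{-t}=\omega M(r\omega)\sum_tv_t\omega^{-t}$. Parseval's identity, Lemma 9 and the Cauchy–Schwarz inequality give
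$$\eta\Big|\sum_t\tilde v_t^\top Em_t\Big|\le6\big(\|\tilde\psi\|+\epsilon\|\tilde v\|\big)\|v\|\le12\big(\|\psi\|+\epsilon\|v\|\big)\|v\|.$$

Inserting both bounds in (7) yields
$$(e^{-3}-12\epsilon)\|v\|\le(6/\eta+12)\|\psi\|.$$
Thus $\|v\|\le CH\|\psi\|$, and Lemma 7 proves Theorem 1. $\blacksquare$

## Appendix B. Proof of Theorem 2

**The bound.** Now (5) holds for $|z|>\varrho$. We show that $\|M\|\le\gamma_0:=2\varrho/(1-\varrho^2)$ on the unit circle. Defining $m$ as in A.4 with $r=1$ then gives $\|v\|^2=\sum_t\psi_t^\top m_t\le\gamma_0\|\psi\|\|v\|$, and Lemma 7 applies.

A complex vector lies in the complex span of its real and imaginary parts. It therefore suffices to bound $N(\zeta)=U^\top M(\varrho/\zeta)W$ at $|\zeta|=\varrho$, for real contractions $U,W$ with two columns. This function is holomorphic in the unit disc and $N(0)=0$. Moreover $\det(I-\Delta N)\ne0$ for every real orthogonal $2\times2$ matrix $\Delta$. We parametrize $N$ by four self-maps of the disc, an idea suggested by the crown domains of Akhiezer and Gindikin (1990).

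In a unitary basis that diagonalizes rotations, write $N=\begin{pmatrix}a_1&b_1\\b_2&a_2\end{pmatrix}$. Rotations and reflections show that neither
$$1+\det N-a_1t-a_2/t\qquad\text{nor}\qquad1-\det N-b_1t-b_2/t$$
vanishes on $|t|=1$. Both equal $1$ at $\zeta=0$. Hence each, multiplied by $t$, has exactly one zero in $|t|<1$. They therefore factor as
$$g\,(1-\alpha_1t)(1-\alpha_2/t)\qquad\text{and}\qquad h\,(1-\beta_1t)(1-\beta_2/t).$$
All six coefficients are holomorphic in $\zeta$. The $\alpha_i,\beta_i$ have modulus below one and vanish at $\zeta=0$. By the Schwarz lemma their moduli are at most $|\zeta|$.

Put $\alpha=\alpha_1\alpha_2$ and $\beta=\beta_1\beta_2$. Comparing coefficients gives $a_i=g\alpha_i$, $b_i=h\beta_i$ and $g(1+\alpha)+h(1+\beta)=2$. It also gives
$$g^2(1-\alpha)^2=(1+\det N)^2-4a_1a_2=(1-\det N)^2-4b_1b_2=h^2(1-\beta)^2.$$
By continuity from $\zeta=0$, we have $g(1-\alpha)=h(1-\beta)$. Hence
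$$g=\frac{1-\beta}{1-\alpha\beta},\qquad h=\frac{1-\alpha}{1-\alpha\beta}.$$
At $|\zeta|=\varrho$, every entry of $N$ has modulus at most $\varrho(1+\varrho^2)/(1-\varrho^4)=\gamma_0/2$. So $\|N\|\le\gamma_0$.

**Sharpness.** Let $S=\operatorname{diag}(1,T^{-2},1)$, so that $Sy=(p,q,u)^\top$. Under the feedback $u=-kp$, the system $\theta_\circ+GS$ has the following closed-loop matrix in the coordinates $(p,q)$:
$$\begin{pmatrix}G_{11}-kG_{13}&-1+G_{12}\\1-bk+T^{-2}(G_{21}-kG_{23})&T^{-2}G_{22}\end{pmatrix}.\tag{8}$$
Fix $0<s<\varrho$. Take $k=2s$, $b=(1-s^2)/(2s)$ and $D=S^{-1}\operatorname{diag}(T^2,T^2,1)S^{-1}$.

Uniformly over $\mathcal E(\theta_\circ,D)$, the characteristic polynomial of (8) is $z^2+2sG_{13}z+s^2$, up to $O(1/T)$ in the coefficients. Since $|G_{13}|\le1$, the roots of this polynomial have modulus $s$. So the hypothesis holds for large $T$. But $\mathcal E(\theta_\circ,b^{-2}D)$ contains $\theta_\pm$ and is not certifiable. Finally, $1/b\to\gamma_0$ as $s\to\varrho$. $\blacksquare$

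## Appendix C. Proof of Lemma 3

Put $e_{t,s}=v_t^\top x_s-v_{t+1}^\top\theta_*y_s$. Then
$$|E^\top v_t|^2=\mu\lambda|v_t|^2+\mu\sum_{s<T}(v_t^\top x_s)^2,\qquad|\psi_t|^2\ge\mu\sum_{s<T}e_{t,s}^2.$$
By (1), $v_{t+1}^\top x_{s+1}=v_t^\top x_s-e_{t,s}+v_{t+1}^\top w_{s+1}$. Since $x_0=0$, for $t\ge s$ we get
$$v_t^\top x_s=-\sum_{j=0}^{s-1}e_{t-s+j,\,j}+\sum_{j=1}^sv_{t-s+j}^\top w_j.$$
Fix $s<T$ and take $\ell^2$ norms over $t\ge T$. The first sum contributes at most $\sum_{j<T}\|e_{\cdot,j}\|\le\sqrt{T/\mu}\,\|\psi\|$. The second is a convolution and contributes at most $\Lambda_T\|v\|$. Squaring and summing over $s$ gives
$$\sum_{t\ge T}|E^\top v_t|^2\le2T^2\|\psi\|^2+\mu(\lambda+2T\Lambda_T^2)\|v\|^2.$$
Since $H\ge T$, this implies (3). $\blacksquare$

## Appendix D. Proof of Theorem 4

### D.1 Proof of Lemma 5

Set
$$L=d+\log(4/\delta),\qquad k=\lceil4n\kappa T\rceil,\qquad Q=\lceil16(L+\lambda\beta^2)\rceil.$$
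Since $V_N$ increases with $N$, it suffices to treat $N=4kQ$.

**The filter.** This step is the construction of Ostrovskii (2024), written for polynomials. Let $p$ be the characteristic polynomial of $A_*$. Consider the real multiples of $p$ of degree below $k$. Choose a basis $q_1,\dots,q_{k-n}$ of this space with orthonormal coefficient vectors, and put
$$h(z)=\frac1k\sum_iq_i(z)q_i(1/z)=\sum_{|j|<k}h_jz^j.$$
On the unit circle, $0\le h\le1$ by Bessel's inequality, and $h$ has mean $1-n/k$. Hence the coefficients of $\varphi=1-h$ satisfy $\sum_j\varphi_j^2\le n/k$.

**The filtered trajectory.** Let $\zeta_t=(w_{t+1},u_t/\sigma_u)\sim\mathcal N(0,I_d)$. Set $y_t=\zeta_t=0$ for $t<0$. The transfer function from $\zeta$ to $y$ is
$$\Phi(z)=\begin{pmatrix}zI-A_*&-B_*\\0&I/\sigma_u\end{pmatrix}^{-1}.$$
The matrix $p\Phi$ is a polynomial of degree at most $n$, and $p$ divides $z^{k-1}h$. So $h\Phi=\sum_{|j|<k}R_jz^j$ for some real matrices $R_j$, and
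$$\tilde y_t:=\sum_jh_jy_{t+j}=\sum_{|j|<k}R_j\zeta_{t+j}.$$
This centered Gaussian vector has covariance at most $\Gamma=\sum_jR_jR_j^\top$, with equality for $t\ge k$. On the unit circle $\|\Phi^{-1}\|\le\beta$. Parseval's identity therefore gives
$$\Gamma\succeq\beta^{-2}(1-n/k)^2I\succeq I/(4\beta^2).$$

**Upper bound.** By Jensen's inequality, $\mathbb E\exp\big(\frac1{4T}\sum_{t<T}|\Gamma^{-1/2}\tilde y_t|^2\big)\le2^{d/2}$. So, with probability at least $1-\delta/4$,
$$\sum_{0\le t<T}\tilde y_t\tilde y_t^\top\preceq4TL\,\Gamma.$$

**Lower bound.** Split the times $k\le t<k+2kQ$ into $2k$ residue classes modulo $2k$. Each class gives $Q$ independent $\mathcal N(0,\Gamma)$ vectors.

A standard Gaussian $Q\times d$ matrix has least singular value at least $\sqrt Q-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). As $Q\ge16L$, each class has Gram matrix at least $Q\Gamma/4$ with probability at least $1-\delta/4$. By Markov's inequality, at least $k$ classes do so with probability at least $1-\delta/2$.

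These vectors involve only $y_s$ with $s<N$. Since $|h|\le1$, convolution with $h$ is an $\ell^2$ contraction. Hence $V_N\succeq kQ\,\Gamma/4$.

**Comparison.** For $t<T$ we have $y_t=\tilde y_t+\sum_j\varphi_jy_{t+j}$, with all indices below $N$. The Cauchy–Schwarz inequality gives $y_ty_t^\top\preceq2\tilde y_t\tilde y_t^\top+(2n/k)V_N$. Therefore
$$V_T\preceq(4\lambda\beta^2+8TL)\Gamma+\frac{2nT}kV_N\preceq\Big(\frac{16\lambda\beta^2+32TL}{kQ}+\frac{2nT}k\Big)V_N\preceq\frac{V_N}\kappa.\qquad\blacksquare$$

### D.2 Assembling the Bound

Write $c=c_\delta$. Since $nd\ge2$ and $\delta\le1/2$, we have $c>1$ and $d+\log(1/\delta)\le Cc$.

Stabilizability is an open condition on $(\hat\theta_T,V_T)$, so $\tau_{\rm ex}$ is a stopping time of the data. By summing over the values of a stopping time, tail bounds from (2) apply at that time on the event that it is finite. If $\tau_{\rm ex}=\infty$ there is nothing to prove. We use five events.

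1. With probability $1-\delta$, we have $\lambda\|\theta_*\|_F^2\le c$. Then $\lambda\beta^2\le3\ell_T$ for all $T$.

2. With probability at least $1-\delta$, we have $\Lambda_T^2\le CT\ell_T$ for all $T$. Indeed, by Bernstein's inequality for polynomials, the supremum of $|\sum_{j\le s}w_j\omega^j|$ is at most twice its maximum over $7s$ equally spaced points. At each point the real and imaginary parts are Gaussian with covariance at most $sI$. Take a union bound, allowing failure probability $\delta/(28s^3)$ for each.

3. The $\chi^2_{nd}$ density $f$ satisfies $f(s-1)\le e^{1/2}f(s)$. So, with probability at least $1-2\delta$, at $T=\tau_{\rm ex}$ we have
$$\|(\theta_*-\hat\theta_T)V_T^{1/2}\|\le\sqrt{c-1}\le\sqrt c-\frac1{2\sqrt c}.$$
Then $\mathcal E(\theta_*,4cV_T)\subseteq\Theta_T$.

On events 2 and 3, the ellipsoid $\mathcal E(\theta_*,4cV_T)$ is stabilizable. By Lemma 3 it has a horizon $H\le C\ell_TT$. Theorem 1 gives an absolute constant $C_1\ge1$ such that
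$$\mathcal E(\theta_*,C_1\ell_T^3T^2V_T)\text{ is certifiable at }T=\tau_{\rm ex}.\tag{9}$$
Put $\kappa_T=4C_1\ell_T^4T^2$ and $N(T)=\lceil C_2n\ell_T^5T^3\rceil$, where $C_2$ is a large absolute constant.

4. Condition on any $\theta_*$ in event 1. Apply Lemma 5 for each $T$ with failure probability $\delta/(2T^2)$. With probability at least $1-\delta$, we get $V_{N(T)}\succeq\kappa_TV_T$ for all $T$.

5. The time $N=N(\tau_{\rm ex})$ is a stopping time. So $\theta_*\in\Theta_N$ with probability at least $1-\delta$. Then $\Theta_N\subseteq\mathcal E(\theta_*,V_N/(4c))$.

On all five events, $\Theta_N$ lies inside the ellipsoid (9). Hence $\tau_{\rm sdp}\le N$.

For the second claim, replace $\tau_{\rm ex}$ by $\tau_\varrho$, and replace Theorem 1 by Theorem 2 with $\gamma=1/(1-\varrho)$. The same argument applies with $\kappa_T=16c^2(1-\varrho)^{-2}$ and $N(T)=\lceil C_2n\ell_T^3(1-\varrho)^{-2}T\rceil$. $\blacksquare$

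## Appendix E. Proof of Theorem 6

Run the system (4) with any $b=b_T\to0$, and keep $S$ from Appendix B. All statements below are for large $T$.

**Excitation.** The variable $\xi_t=p_t+iq_t$ satisfies
$$\xi_{t+1}=i\xi_t+w^{(1)}_{t+1}+i\big(bu_t+T^{-2}w^{(2)}_{t+1}\big).$$
So $i^{-t}\xi_t$ is a random walk, and $\mathbb E|\xi_t|^2\le3t$. With sums over $t<T$, we have four limits.

- By Donsker's theorem, $T^{-2}\sum|\xi_t|^2$ converges in law to $\int_0^1|W_s|^2ds>0$, where $W$ is a planar Brownian motion with $\mathbb E|W_1|^2=1$.
- $T^{-2}\sum\xi_t^2\to0$ in probability, because $\mathbb E|\xi_t^2+\xi_{t+1}^2|=O(\sqrt T)$.
- $T^{-3/2}\sum\xi_tu_t\to0$ in probability, because this martingale has variance $O(T^2)$.
- $T^{-1}\sum u_t^2\to1$ in probability.

Hence there is an absolute constant $c_0\in(0,1]$ such that, with probability at least $0.9$,
$$SV_TS\succeq c_0\operatorname{diag}(T^2,T^2,T).\tag{10}$$

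**Coverage.** We use Abbasi-Yadkori et al. (2011, Theorem 2). For each row $\vartheta$ of $\theta_\circ$, with probability at least $1-\delta'$ and simultaneously for all $t$, the estimation error in the $V_t$-norm is at most
$$\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda\,|\vartheta|.$$
Here $\sqrt\lambda\|\theta_\circ\|_F\le2$ and $\mathbb E\operatorname{Tr}V_{T^3}\le CT^{10}$. So there is an absolute constant $C_3$ such that, with probability at least $0.9$,
$$\|(\hat\theta_t-\theta_\circ)V_t^{1/2}\|^2\le C_3\log T\qquad\text{for all }t\le T^3.\tag{11}$$

Take $a=\max\{2C_3,98\}$ and write $c=c_\delta$. Then $2a\log T\le c\le C\log T$, so the right side of (11) is at most $c/4$. Now set
$$g=2\sqrt{c/c_0},\qquad b=8g^2T^{-3/2},\qquad k=\frac{\sqrt T}{2g}.$$

**The exact rule stops by time $T$.** Assume (10) and (11). Every $\theta\in\Theta_T$ satisfies $\|(\theta-\theta_\circ)V_T^{1/2}\|\le2\sqrt c$. Writing $\theta=\theta_\circ+GS$, we get
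$$|G_{j1}|,\,|G_{j2}|\le g/T,\qquad|G_{j3}|\le g/\sqrt T.$$
The matrix (8) then has trace of modulus at most $1/2+o(1)$. Since $bk=4g/T$, its determinant is
$$(1-G_{12})(1-4g/T)+O(T^{-2})\in(0,1).$$
A real $2\times2$ matrix with $|\det|<1$ and $|\operatorname{Tr}|<1+\det$ is stable. So $u=-kp$ stabilizes all of $\Theta_T$, and $\tau_{\rm ex}\le T$.

**The SDP does not.** Let $N=\lfloor c/(44b^2)\rfloor$, so that $T^3/(C\log T)\le N\le T^3$. With probability at least $0.9$, we have $\sum_{t<N}u_t^2\le10N$. Then, for every $t\le N$,
$$\|(\theta_\pm-\theta_\circ)V_t^{1/2}\|^2=b^2\Big(\lambda+\sum_{s<t}u_s^2\Big)\le11b^2N\le c/4.$$
Together with (11), this puts both $\theta_\pm$ in $\Theta_t$. By Section 5, $\tau_{\rm sdp}>N$. Thus $\{\tau_{\rm ex}\le T,\ \tau_{\rm sdp}>N\}$ has probability at least $0.7$ under $\theta_\circ$.

**Passing to the prior.** This event depends only on the first $T^3$ steps. If $\|\theta-\theta_\circ\|_F\le T^{-6}$, the Kullback–Leibler divergence between the laws of these steps is
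$$\tfrac12\,\mathbb E_{\theta_\circ}\sum_{t<T^3}|(\theta-\theta_\circ)y_t|^2\le CT^{-2}.$$
By Pinsker's inequality, the event has probability at least $1/2$ under every such $\theta$. The prior $\mathcal N(0,T^4I_6)$ gives this ball mass at least $T^{-48}/C$. So the event has prior probability at least $T^{-49}\ge\sqrt\delta$. $\blacksquare$
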